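# NEARLY CONSTANT ANGULAR SIMPLICIAL DEPTH AND ANTIPODAL SYMMETRY

Claude

*Autonomous unpublished manuscript*

Let $H$ be a distribution on the sphere $S^d$ with no mass on great subspheres, and let $\Delta$ be the largest deviation of a hemisphere probability from $1/2$. Two stable characterizations of antipodal symmetry by constant angular simplicial depth (ASD) are proved, neither of which prescribes the constant. In every dimension, if $H$ is at total variation distance $\tau<2/(d+2)$ from its reflection, the range of ASD is at least $\{2/(d+2)-\tau\}\Delta^{d+1}$, and the exponent is optimal. On $S^2$, with no condition on $\tau$, a small range forces a small $\Delta$ uniformly in $H$, though no explicit rate is obtained. The unrestricted problem for $d\ge3$ is left open.

## 1. Introduction.

This article examines how much symmetry a directional distribution must have when its angular simplicial depth is constant, or nearly so. Liu and Singh (1992) proved two characterizations for distributions with continuous densities. On the circle, ASD equals a positive constant if and only if the distribution is antipodally symmetric (their Proposition 3.3). On $S^2$, ASD equals the particular constant $1/8$ if and only if the distribution is antipodally symmetric (their Proposition 3.6).

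The second statement extends to $S^d$, with the constant $2^{-d-1}$, by the work of Wagner and Welzl (2001) and Rousseeuw and Struyf (2004). They showed that the simplicial depth of an absolutely continuous distribution on $\mathbb R^d$ reaches its upper bound $2^{-d}$ only at a center of angular symmetry. Since this argument rests on a case of equality, it says nothing about a depth which is constant at a lower level. The closest result with an unspecified constant appears to be that of Nagy, Wendler and Jentsch (2026) on the degeneracy of the sample simplicial depth. In directional terms it concerns the circle, and they pose the higher-dimensional case as an open problem.

Throughout, $H$ is *diffuse*: it gives probability zero to each hyperplane through the origin. Every distribution with a density is diffuse. We write $\operatorname{osc} g=\sup g-\inf g$. The quantities $\Delta$ and $\tau$ are as above, and $\kappa\le1$ is the largest relative difference between $H$ and its reflection. Precise definitions are in Section 2.

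Our main results are the following:

1. *An unspecified constant in every dimension (Proposition 3.2):* If $\kappa\tau<2/(d+2)$, then
$$\operatorname{osc}\mathrm{ASD}\ge\Big(\frac2{d+2}-\kappa\tau\Big)\Delta^{d+1}.$$
Within this class, ASD is therefore constant only under antipodal symmetry. The exponent $d+1$ cannot be lowered.

2. *Distribution-free stability on $S^2$ (Proposition 4.1):* For each $\eta>0$ there is an $\varepsilon>0$ such that $\operatorname{osc}\mathrm{ASD}\le\varepsilon$ implies $\Delta\le\eta$ for every diffuse $H$ on $S^2$. No density and no closeness to symmetry are assumed, and only the even part of ASD is used.

The first result is derived in Section 3 from an exact formula for the simplicial depth. It yields a characterization for all diffuse distributions on $S^d$ after random reflection, and a partial answer to the degeneracy problem. The second is proved in Section 4 by counting weighted crossings of random great circles. Section 5 records what remains open.

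## 2. Definitions and notation.

*Angular simplicial depth.* Let $W,W',W_1,W_2,\dots$ be independent observations from $H$ on $S^d\subset\mathbb R^{d+1}$, $d\ge1$. With pos denoting the set of nonnegative linear combinations, put
$$\mathrm{ASD}(\theta)=P\{\theta\in\operatorname{pos}(W_1,\dots,W_{d+1})\},\qquad \delta(\theta)=2^{-d-1}-\mathrm{ASD}(\theta).$$
Let $H^-$ be the law of $-W$. We call $H$ *antipodally symmetric* if $H=H^-$. In that case all sign patterns of the coordinates of $\theta$ in the basis $W_1,\dots,W_{d+1}$ are equally likely, so $\delta\equiv0$.

*Measures of asymmetry.* For a diffuse distribution $G$ on $\mathbb R^n$, define the *imbalance*
$$b(u)=\int\operatorname{sign}\langle u,x\rangle\,dG(x).$$
For $G=H$ put $\Delta=\frac12\sup_u|b(u)|$. Thus $1/2-\Delta$ is the minimum of the angular Tukey's depth. It is known that $\Delta=0$ if and only if $H=H^-$ [Rousseeuw and Struyf (2004)].

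Let $\bar H=(H+H^-)/2$ and write $dH=(1+r)\,d\bar H$, where $r$ is odd and $|r|\le1$. Define
$$\kappa=\operatorname{ess\,sup}|r|,\qquad \tau=\int|r|\,d\bar H=\sup_B|H(B)-H^-(B)|.$$
For a density $h$ we have $r(\theta)=\{h(\theta)-h(-\theta)\}/\{h(\theta)+h(-\theta)\}$. Since $\tau\le\kappa\le1$, the condition $\kappa\tau<2/(d+2)$ holds whenever $\tau$ or $\kappa^2$ is below $2/(d+2)$. On $S^3$, for instance, it holds if $h(\theta)\le4h(-\theta)$ everywhere.

*Simplicial depth of the origin.* For independent $X_i$ from a diffuse $G$ on $\mathbb R^n$, let
$$\mathrm{SD}(G)=P\{0\in\operatorname{conv}(X_1,\dots,X_{n+1})\},$$
as in Liu (1990). Let $H_\theta$ be the law of the orthogonal projection of $W$ on $\theta^\perp$. Because $W_1,\dots,W_{d+1}$ are almost surely linearly independent,
$$\mathrm{ASD}(\theta)+\mathrm{ASD}(-\theta)=\mathrm{SD}(H_\theta),\tag{2.1}$$
$$\mathrm{ASD}(-\theta)=P\{0\in\operatorname{conv}(\theta,W_1,\dots,W_{d+1})\}.\tag{2.2}$$
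Equation (2.1) is the connecting equation of Liu and Singh (1992).

## 3. Constancy of ASD in arbitrary dimension.

*A formula for the simplicial depth and its consequences.* For $x\in\mathbb R^n$, let $x^{(m)}$ consist of its first $m$ coordinates. For $1\le m\le n$, let $u_m$ be a unit vector in $\mathbb R^m\times\{0\}$ orthogonal to $X_1,\dots,X_{m-1}$. It is almost surely unique up to sign. Put $K_1=K_2=1$ and, for $m\geq 3$,
$$K_m=2^{m-2}\,I\{0\in\operatorname{conv}(X_1^{(m-2)},\dots,X_{m-1}^{(m-2)})\}.$$

The next formula expresses the deficit in the Wagner–Welzl bound through even powers of the imbalance. The tangent count in its proof is of the type used by Lovász (1971) and Welzl (2001). Related identities for finite configurations are given by Streltsova and Wagner (2025).

**PROPOSITION 3.1.** *For every diffuse $G$ on $\mathbb R^n$,*
$$1-2^n\mathrm{SD}(G)=\sum_{\substack{1\le m\le n\\ n-m\ \mathrm{even}}}\binom{n+1}{m-1}E\big[K_m\,b(u_m)^{n+2-m}\big].\tag{3.1}$$

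PROOF. Let $P_{N,m}=P\{0\in\operatorname{conv}(X_1^{(m)},\dots,X_N^{(m)})\}$, with $P_{0,m}=0$ and $P_{N,0}=1$ for $N\ge1$. Almost surely, for each $j$, any $j$ or fewer of the $X_i^{(j)}$ are linearly independent.

Fix $m\ge2$ and write $y_i=X_i^{(m)}$. Let $L\subset\mathbb R^m$ be the plane on which the first $m-2$ coordinates vanish, and let $\Pi=L\cap\operatorname{conv}(y_1,\dots,y_N)$. Then
$$P_{N,m-2}-P_{N,m}=P(\Pi\ne\emptyset,\ 0\notin\Pi).$$
Call a unit vector $u\in\mathbb R^m$ *tangent* if $\langle u,y_i\rangle\ge0$ for all $i$ and $u$ is orthogonal to some point of $\Pi$.

Suppose $u$ is tangent, and let $J=\{i:\langle u,y_i\rangle=0\}$. The convex hull of $\{y_i:i\in J\}$ meets $L$, which forces $|J|\ge m-1$. As $u\ne0$, we get $|J|=m-1$. These $y_i$ are linearly independent, so $0\notin\Pi$. Their projections span $\mathbb R^{m-2}$, so $u$ is not orthogonal to $L$.

Conversely, suppose $\Pi\neq\emptyset$ and $0\notin\Pi$. Up to positive factors, exactly two nonzero linear forms on $L$ have minimum zero over $\Pi$. Each is nonnegative on $L\cap\operatorname{pos}(y_1,\dots,y_N)$, and so by Farkas' lemma it extends to a form which is nonnegative at every $y_i$. The extension is unique. Indeed, two extensions and their average each vanish at exactly $m-1$ of the $y_i$. The two extensions thus vanish at the same $m-1$ points, so they are proportional and hence equal.

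There are therefore two tangent vectors when $\Pi\ne\emptyset$ and $0\notin\Pi$, and none otherwise. Counting them according to $J$ gives, with $b=b(u_m)$,
$$P_{N,m-2}-P_{N,m}=2^{-N}\binom N{m-1}E\big[K_m\{(1+b)^{N-m+1}+(1-b)^{N-m+1}\}\big]$$
for $N\ge m-1$. The left side is zero for smaller $N$. In terms of $g_m(z)=e^{-z}\sum_NP_{N,m}(2z)^N/N!$, this reads
$$g_{m-2}(z)-g_m(z)=\frac{2z^{m-1}}{(m-1)!}\,E\big[K_m\cosh\{z\,b(u_m)\}\big].\tag{3.2}$$

Direct calculation gives $g_0=2\sinh z$ and $g_1=2\cosh z-2\cosh\{zb(u_1)\}$. Hence (3.2) also holds for $m=1$ if we set $g_{-1}=2\cosh z$. Add (3.2) over $m=n,n-2,\dots$ and compare coefficients of $z^{n+1}/(n+1)!$. In $g_n$ the coefficient is $2^{n+1}\mathrm{SD}(G)$, since $P_{N,n}=0$ for $N\le n$. In $g_0$ for even $n$, and in $g_{-1}$ for odd $n$, it is 2. This yields (3.1). □

**LEMMA 3.1.** *Let $X$ have a diffuse law on $\mathbb R^2$. Let $B$ be the absolute imbalance of the line $\mathbb RX$, and let $\beta$ be that of a fixed line through the origin. Then $|B-\beta|\le V$ for a variable $V$ uniform on $[0,1]$. Consequently $EB^n\ge\beta^{n+1}/(n+1)$, and $P(B\le s)\ge s$ for $0\le s\le1$.*

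PROOF. When a line turns, its imbalance changes by at most twice the mass swept. The mass $U$ swept in turning counterclockwise from the fixed line to $\mathbb RX$ is uniform on $[0,1]$, and the clockwise turn sweeps $1-U$. Take $V=2\min(U,1-U)$. The moment bound follows from $B\ge(\beta-V)_+$. The imbalance is continuous and changes sign after a half turn, so some line has $\beta=0$. This gives the last assertion. □

**COROLLARY 3.1.** *For diffuse $G$ on $\mathbb R^n$, $1-2^n\mathrm{SD}(G)\ge\sup|b|^{n+1}$. For diffuse $H$ on $S^d$, $\delta(\theta)+\delta(-\theta)\ge0$ for all $\theta$, and*
$$\sup|\delta|=\sup\delta\ \ge\ \sup_\theta\tfrac12\{\delta(\theta)+\delta(-\theta)\}\ \ge\ \Delta^{d+1}.\tag{3.3}$$

PROOF. Take any unit vector as the first coordinate direction. In (3.1) keep only the term $m=1$ if $n$ is odd. If $n$ is even, keep the term $m=2$ and apply Lemma 3.1. This proves the first claim. With (2.1) it gives $\delta(\theta)+\delta(-\theta)\ge2^{-d}|b(u)|^{d+1}$ whenever $u\perp\theta$, and the rest follows. □

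Bounds on the simplicial depth in terms of halfspace probabilities go back to Wagner (2003), and we claim no novelty for the first inequality of Corollary 3.1.

*The range of ASD.* Inequality (3.3) compares ASD with a known constant. To dispense with that constant we add symmetric mass to $H$. Before normalization this leaves $b$ unchanged. For $n=d+1$, the right side of (3.1) then has degree at most $d$ in the added mass, although the left side involves $d+2$ observations. The following lemma identifies a symmetric measure for which this gap can be exploited.

**LEMMA 3.2.** *Let $d\rho=(1-\kappa|r|)\,d\bar H$. If $\Gamma\ge0$ is bounded and $\Gamma(-w_1,\dots,-w_k)=\Gamma(w_1,\dots,w_k)$, then*
$$\frac d{ds}\Big|_{s=0}\int\Gamma\,d(H+s\rho)^k\le k\int\Gamma\,dH^k.$$

PROOF. Write $r_i=r(w_i)$ and $\Lambda_\pm=\prod_i(1\pm r_i)$. Express both sides as integrals with respect to $\bar H^k$ and average over the simultaneous change of sign. It then suffices to show, for $|r_i|\le\kappa$, that
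$$\sum_i(1-\kappa|r_i|)\Big\{\prod_{j\ne i}(1+r_j)+\prod_{j\ne i}(1-r_j)\Big\}\le k(\Lambda_++\Lambda_-).\tag{3.4}$$
Both sides are affine in each $r_i$ on $[-\kappa,0]$ and on $[0,\kappa]$. We may therefore assume that every $r_i\in\{-\kappa,0,\kappa\}$. Then $1-\kappa|r_i|=1-r_i^2$, and the left side equals
$$\Lambda_+\sum_i(1-r_i)+\Lambda_-\sum_i(1+r_i)=k(\Lambda_++\Lambda_-)-(\Lambda_+-\Lambda_-)\sum_ir_i.$$
Suppose $p$ of the $r_i$ are positive and $q$ are negative, where by symmetry $p\ge q$. Then $\sum r_i\ge0$ and
$$\Lambda_+-\Lambda_-=(1-\kappa^2)^q\{(1+\kappa)^{p-q}-(1-\kappa)^{p-q}\}\ge0.$$
This proves (3.4). □

**PROPOSITION 3.2.** *Let $H$ be diffuse on $S^d$, $d\ge1$, with $\kappa\tau<2/(d+2)$. Then*
$$\operatorname{osc}\mathrm{ASD}\ \ge\ \Big(\frac2{d+2}-\kappa\tau\Big)\sup_\theta\big|\mathrm{ASD}(\theta)-2^{-d-1}\big|\ \ge\ \Big(\frac2{d+2}-\kappa\tau\Big)\Delta^{d+1}.\tag{3.5}$$
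*In particular, such an $H$ has constant ASD if and only if it is antipodally symmetric.*

PROOF. The measure $\rho$ is diffuse and symmetric, with mass $\gamma=1-\kappa\tau$. For $s\ge0$, the distribution $(H+s\rho)/(1+s\gamma)$ has imbalance $b/(1+s\gamma)$, where $b$ is that of $H$. Apply (3.1) to it with $n=d+1$, and multiply by $(1+s\gamma)^{d+2}$:
$$\begin{aligned}(1+s\gamma)^{d+2}&-2^{d+1}\int I\{0\in\operatorname{conv}(w_1,\dots,w_{d+2})\}\,d(H+s\rho)^{d+2}\\&=\sum_m\binom{d+2}{m-1}\int K_m\,b(u_m)^{d+3-m}\,d(H+s\rho)^{m-1}.\end{aligned}$$
By (2.2), at $s=0$ the left side has value $2^{d+1}\int\delta(-w)\,dH$ and derivative $(d+2)2^{d+1}\int\delta(-w)\,d\rho$. On the right, each exponent $d+3-m$ is even, so Lemma 3.2 applies to each term with $k=m-1\le d$. Hence
$$(d+2)\int\delta(-w)\,d\rho(w)\le d\int\delta(-w)\,dH(w).\tag{3.6}$$
It follows that $(d+2)\gamma\inf\delta\le d\sup\delta$, that is,
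$$\gamma\operatorname{osc}\delta\ge\Big(\gamma-\frac d{d+2}\Big)\sup\delta=\Big(\frac2{d+2}-\kappa\tau\Big)\sup\delta.$$
Now use $\gamma\le1$ and (3.3). □

The next example shows that (3.3) is best possible for every $d$ and $\Delta$, and that the exponent in (3.5) is optimal.

**EXAMPLE 3.1.** Let $U_v$ be uniform on the hemisphere centered at $v$. Fix $e\in S^d$, $t\in(0,1/2]$ and $\eta>0$. Let $\mu$ be uniform on two small antipodal caps around $\pm e$, and put
$$H=2tU_e+(1-2t)\mu.$$
Then $\Delta=t$ and $\kappa\tau\le2t$. Condition on the components from which the $d+1$ vertices are drawn.

With probability $(2t)^{d+1}$ they all come from $U_e$. The conditional probability of covering $\theta$ then lies in $[0,2^{-d}]$, by Corollary 3.1.

Otherwise, take the first vertex drawn from $\mu$ and write it as $\pm v$, with $v$ near $e$. Replace $U_e$ by $U_v$ for the remaining vertices. If the caps are small enough, this changes any probability by at most $\eta$. The map $x\mapsto2\langle x,v\rangle v-x$ preserves $U_v$ and acts as $-1$ modulo $v$. Thus the coefficients of $\theta$ on the vertices from $U_v$ have uniformly distributed signs. Reflecting a vertex from $\mu$ reverses its own coefficient and changes neither $v$ nor the other coefficients. The covering probability after the replacement is therefore exactly $2^{-d-1}$.

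It follows that $\sup|\delta|\le\Delta^{d+1}+\eta$ and $\operatorname{osc}\mathrm{ASD}\le2\Delta^{d+1}+2\eta$.

*Statistical applications of Proposition 3.2.* The condition on $\kappa\tau$ can always be enforced by reflecting each observation independently with a suitable probability below $1/2$.

**COROLLARY 3.2.** *Let $H$ be any diffuse distribution on $S^d$. Put $t=(d+2)^{-1/2}$ and $H_t=\frac12(1+t)H+\frac12(1-t)H^-$. The range of the ASD of $H_t$ is at least $(d+2)^{-(d+3)/2}\Delta(H)^{d+1}$. It is zero if and only if $H$ is antipodally symmetric.*

PROOF. Passing from $H$ to $H_t$ multiplies each of $\kappa$, $\tau$ and $\Delta$ by $t$. Apply (3.5). □

Nagy, Wendler and Jentsch (2026) ask whether, beyond the plane, degeneracy of the sample simplicial depth forces angular symmetry. The answer is affirmative within an explicit distance of symmetry.

**COROLLARY 3.3.** *Let $X$ have a density on $\mathbb R^{d+1}$, and suppose that the law $H$ of $(X-x)/\|X-x\|$ has $\kappa\tau<2/(d+2)$. Then the sample simplicial depth at $x$ is a degenerate $U$-statistic if and only if $H$ is antipodally symmetric.*

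PROOF. By (2.2), degeneracy means that $\delta(-w)$ equals a constant $c$ for $H$-almost all $w$. This holds under symmetry. Conversely, suppose it holds. Corollary 3.1 gives $c=2^{-d-1}-\mathrm{SD}(H)\ge2\Delta^{d+2}$. Also $\rho\ll H$, because $1-\kappa|r|$ vanishes almost everywhere on $\{r=-1\}$. So (3.6) gives $(d+2)\gamma c\le dc$. As $(d+2)\gamma>d$, we get $c=0$ and $\Delta=0$. □

## 4. Near constancy of ASD on the two-dimensional sphere.

We now take $d=2$ and impose no condition on $\kappa\tau$.

**PROPOSITION 4.1.** *For every $\eta>0$ there is an $\varepsilon>0$ such that, for every diffuse $H$ on $S^2$,*
$$\operatorname{osc}_\theta\{\mathrm{ASD}(\theta)+\mathrm{ASD}(-\theta)\}\le\varepsilon$$
*implies $\Delta\le\eta$ and $\sup_\theta|\mathrm{ASD}(\theta)+\mathrm{ASD}(-\theta)-1/4|\le\eta$.*

**EXAMPLE 4.1.** Put mass $1/4$ uniformly on each of four small caps around the vertices of a regular tetrahedron. Away from the six spherical edges, a point is covered exactly when one vertex falls in each of the three caps of its face. Hence $\mathrm{ASD}=3/32$ outside a set of arbitrarily small area, while $\Delta\ge1/4$. The oscillation in Proposition 4.1 therefore cannot be replaced by an $L^p$ distance from the constants, for surface measure and $p<\infty$.

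The example also shows that information is lost in a weak limit of the distributions. We shall instead take limits of surfaces built from them.

*Weighted crossings of great circles.* Let $f(w\theta)$ be the squared imbalance of the great circle $w\theta$ through $w$ and $\theta$, and put $R(\theta)=Ef(W\theta)$. By (2.1) and (3.1),
$$\mathrm{ASD}(\theta)+\mathrm{ASD}(-\theta)=\tfrac14-\tfrac34R(\theta).\tag{4.1}$$
We evaluate one weighted count of crossings in two ways. This device is modeled on the energy identity of Mukhometov (1977) in integral geometry. It is also akin to the identity of Andrzejak, Aronov, Har-Peled, Seidel and Welzl (1998) for crossings of halving edges.

Assume for now that $H$ has a smooth positive density. Central projection identifies each pair $\pm\theta$ off the equator with a point $(x,y)$ of the plane, and great circles with lines. Let $o$ be the point at infinity of the vertical lines.

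A *random flag* $(w,\ell)$ consists of the point $w=(x_w,y_w)$ representing $W$ and the line $\ell=WW_1$. Let $p_w(v)$ be the conditional density of the slope of $\ell$. Let $f_w(v)$ be the squared imbalance of the line through $w$ with slope $v$. Since $|b|\le1$ and $b$ changes by at most twice the mass swept, $|f_w'|\le4p_w$. For a point $\theta=(x,y)$ on a line $\ell$ through $w$ with slope $v$, define the weight
$$A(w,\ell,\theta)=\frac{f_w'(v)}{p_w(v)}\operatorname{sign}(x-x_w)\in[-4,4].$$
For two independent flags $(w,\ell)$ and $(w',\ell')$, put $\theta^*=\ell\cap\ell'$ and
$$Q=E[A(w,\ell,\theta^*)A(w',\ell',\theta^*)].$$

**LEMMA 4.1.** *With $c=ER(W)$, we have $Q\ge c^{5/2}-8\operatorname{osc}R$.*

PROOF. Let $v$, $v'$ and $v_0$ be the slopes of $\ell$, $\ell'$ and $ww'$. The abscissa $x^*$ of $\theta^*$ satisfies
$$(x^*-x_w)(x^*-x_{w'})=(v-v_0)(v'-v_0)\frac{(x_{w'}-x_w)^2}{(v-v')^2}.$$
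Given $w$ and $w'$, the expectation defining $Q$ therefore factorizes. With $Z=f(WW')$,
$$\int f_w'(v)\operatorname{sign}(v-v_0)\,dv=2\{f(wo)-Z\}.$$
Since $EZ=c$ and $R\le c+\operatorname{osc}R$,
$$\begin{aligned}Q/4&=R(o)^2-2E[f(Wo)R(W)]+EZ^2\\&\ge\{R(o)-c\}^2+\operatorname{Var}Z-2\operatorname{osc}R.\end{aligned}$$
Lemma 3.1, applied to $H_W$, gives $P(Z\le c/4)\ge\sqrt c/2$. Hence $\operatorname{Var}Z\ge(3c/4)^2\sqrt c/2\ge c^{5/2}/4$. □

For the second evaluation, associate with each bounded weight $\alpha(w,\ell,\theta)$ the 1-form
$$\omega[\alpha](\theta)=E\Big[\alpha(w,w\theta,\theta)\,p_w(v)\,\frac{dy-v\,dx}{|x-x_w|}\Big],\qquad v=\frac{y-y_w}{x-x_w},$$
where the expectation is over $w$. For fixed $w$ and $w'$, the map $\theta\mapsto(v,v')$ is a bijection of the plane up to null sets. Its absolute Jacobian is $|v'-v|/|(x-x_w)(x-x_{w'})|$. Thus, for Borel sets $B$,
$$\int_B\omega[\alpha]\wedge\omega[\alpha']=E\big[\alpha(w,\ell,\theta^*)\,\alpha'(w',\ell',\theta^*)\operatorname{sign}(v'-v)\,I\{\theta^*\in B\}\big].\tag{4.2}$$
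In the same way, $\int_B|\omega[\alpha]\wedge\omega[\alpha']|\le E[|\alpha\alpha'|I\{\theta^*\in B\}]$.

If $|\alpha|\le4$ and $\alpha$ does not depend on $\theta$, put
$$\phi_\alpha(\theta)=E[\alpha(w,\ell)I\{\theta\text{ lies above }\ell\}].$$
Along any short arc, each of $\phi_\alpha$ and $R$ changes by at most four times the probability that $\ell$ meets the arc. That probability is at most a constant, depending on $H$, times the spherical length of the arc. So these functions are Lipschitz on the closed upper hemisphere. Moreover, almost everywhere,
$$d\phi_\alpha=\omega[\alpha],\qquad dR=\omega[A].\tag{4.3}$$
To see this, condition on $w$ and use $dv=(dy-v\,dx)/(x-x_w)$. The conditional functions are locally Lipschitz away from $\pm w$, with gradients $O(1/\operatorname{dist}(\theta,\pm w))$. These bounds are integrable, so the derivatives may be averaged over $w$.

*An inequality for plane vectors.* Fix an integer $M\geq 2$. We use the index $0$ together with the $2M$ indices $k=(i,\sigma_k)$, where $1\le i\le M$ is the *class* of $k$ and $\sigma_k=\pm1$. Write $k\prec l$ if both are nonzero and $k$ has the smaller class. Call an unordered pair of distinct indices *exceptional* if one of them is $0$ or both have the same class.

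**LEMMA 4.2.** *Suppose that vectors $z_k\in\mathbb R^2$ satisfy $z_0+\sum_{k\ne0}\sigma_kz_k=0$, and that $\det(z_k,z_l)\ge0$ whenever $k\prec l$. Then*
$$\sum_{k\prec l}\sigma_k\sigma_l\det(z_k,z_l)\le\sum_{\mathrm{exceptional}}|\det(z_k,z_l)|.$$

PROOF. List the $z_k$, $k\ne0$, by increasing class, ordering the two members of each class so that their determinant is nonnegative. Each vector then has a nonnegative determinant with every later one. Hence they all lie in a closed half-plane, bounded by the line through the first nonzero vector if there is one.

Choose $\sigma_0=\pm1$ so that $\sigma_0z_0$ lies in this half-plane, and rename that vector $z_0$. After a rotation, $z_k=(s_k,t_k)$ with all $t_k\ge0$ and $\sum_k\sigma_kt_k=0$. It suffices to prove that
$$\sum_{k,l}\sigma_k\sigma_l|\det(z_k,z_l)|\le0.$$
An index with $t_k=0$ contributes $2\sigma_k|s_k|\sum_l\sigma_lt_l=0$ and can be deleted. For the others put $a_k=\sigma_kt_k$ and $\xi_k=s_k/t_k$. As $\sum a_k=0$, the sum equals
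$$\sum_{k,l}a_ka_l|\xi_k-\xi_l|=-2\int\Big(\sum_ka_kI\{\xi_k\le\xi\}\Big)^2d\xi\le0.\qquad\square$$

*Passage to the limit.* Lemma 4.2 will be applied to the differentials of functions whose signed sum is $R-c$. A small oscillation of $R$ does not make $dR$ small, so the lemma applies only after a limit is taken. We use the compactness theorem of Federer and Fleming (1960), in the following form [Federer (1969), 4.2.17 and 4.1.28].

> A sequence of two-dimensional integral currents in a fixed compact subset of a Euclidean space, with bounded masses and bounded boundary masses, has a subsequence converging weakly to an integral current $T$. There is a finite measure $\lambda$ such that $T(\psi)=\int\langle\psi,e\wedge e'\rangle\,d\lambda$ for smooth 2-forms $\psi$, where $e,e'$ is almost everywhere an orthonormal basis of the approximate tangent plane of $\lambda$.

The image of an oriented spherical polygon under a Lipschitz map is an integral current. Its mass is at most the area of the map, and its boundary mass is at most the length of the boundary curve of the map.

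PROOF OF PROPOSITION 4.1. By (4.1) and (3.3), it suffices to show that $\sup R_\nu\to0$ for every sequence of diffuse $H_\nu$ with $\operatorname{osc}R_\nu\to0$.

We may assume that each $H_\nu$ has a smooth positive density. Indeed, ASD is jointly continuous in the point and the distribution, for weak convergence, at every diffuse distribution. This is because $W_1,W_2,W_3$ almost surely form a basis in which a given point has nonzero coordinates. By compactness of $S^2$, a slight smoothing of $H_\nu$ changes $R_\nu$ uniformly by at most $1/\nu$.

By Lemma 4.1 it now suffices to prove $\limsup Q_\nu\le0$. Pass to a subsequence along which $Q_\nu$ tends to its upper limit, and fix $M$. We make the following construction for each $\nu$, omitting the subscript.

*Step 1: Classes and cells.* Divide the slopes into $M$ consecutive intervals, called classes, each of probability $1/M$ for $\ell$. Draw $M$ further independent copies of $\ell$. They cut the plane into at most $2^M$ open convex cells.

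Given $(w,\ell)$, the intersections of $\ell$ with $\ell'$ and with these $M$ lines are exchangeable and almost surely distinct. The point $\theta^*$ shares a cell with $w$ only if it is the nearest intersection on one side of $w$. This has probability at most $2/(M+1)$. Fix a choice of the $M$ lines for which the probability is at most $2/M$.

Call a pair of flags *bad* if their slopes have the same class, or if the cell of $\theta^*$ contains $w$ or $w'$. Then $P(\mathrm{bad})\le5/M$.

*Step 2: A surface over each cell.* Fix a cell $C$. If $w\notin C$ and $\ell$ meets $C$, then $A(w,\ell,\cdot)$ has a constant value $A_C$ on $\ell\cap C$. For $k=(i,\sigma_k)$ let
$$\alpha_k=(\sigma_kA_C)_+\,I\{w\notin C,\ \ell\text{ meets }C,\ \ell\text{ has class }i\},\qquad\phi_k=\phi_{\alpha_k}.$$
Define $\phi_0$ by
$$\phi_0+\sum_{k\ne0}\sigma_k\phi_k=R-c.\tag{4.4}$$
By (4.3), $d\phi_0=\omega[\alpha_0]$ on $C$, where $\alpha_0=A\,I\{w\in C\}$. On $\ell\cap C$ we have $\sum_k|\alpha_k|=|A|\le4$.

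Put $J_{kl}=d\phi_k\wedge d\phi_l$. Formula (4.2) and the bound following it give $J_{kl}\ge0$ for $k\prec l$, together with
$$2\sum_C\sum_{k\prec l}\sigma_k\sigma_l\int_CJ_{kl}=E[AA'\,I\{\text{not bad}\}]\ge Q-\frac{80}M,\tag{4.5}$$
$$2\sum_C\sum_{\mathrm{exceptional}}\int_C|J_{kl}|\le16\,P(\mathrm{bad})\le\frac{80}M.\tag{4.6}$$
Here $A$ and $A'$ are the weights of the two flags at $\theta^*$. Similarly, $\sum_{k,l}\int_C|J_{kl}|\le16$.

Regard the closure of $C$ as a convex spherical polygon. Let $T_{\nu,C}$ be its image current under the Lipschitz map $\Phi=(\phi_k)$ into $\mathbb R^{2M+1}$. In coordinates $(t_k)$, and for test functions $\chi$,
$$T_{\nu,C}(\chi\,dt_k\wedge dt_l)=\int_C\chi(\Phi)\,J_{kl}.$$
This current is supported in $[-5,5]^{2M+1}$ and has mass at most 16. The circle $\ell$ almost surely meets $\partial C$ at most twice. So $R$ and each $\phi_k$, $k\ne0$, have variation at most 8 along $\partial C$. By (4.4), the boundary mass is bounded in terms of $M$ alone.

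*Step 3: The limit.* Pass to a subsequence along which the number of cells is constant, and enumerate the cells. Along a further subsequence each $T_{\nu,C}$ converges to an integral current $T_C$. Let $\lambda_C$, $e$ and $e'$ represent $T_C$, and put $z_k=(e_k,e_k')\in\mathbb R^2$. The measure $\det(z_k,z_l)\,d\lambda_C$ is then the weak limit of the images of $J_{kl}$ under $\Phi$. In particular, $\det(z_k,z_l)\ge0$ almost everywhere for $k\prec l$.

Since $|R_\nu-c_\nu|\le\operatorname{osc}R_\nu\to0$, equation (4.4) shows that $T_C$ is supported in the hyperplane $t_0+\sum_{k\neq0}\sigma_kt_k=0$. Its tangent planes lie in that hyperplane, so $z_0+\sum_{k\ne0}\sigma_kz_k=0$ almost everywhere.

Apply Lemma 4.2, integrate with respect to $\lambda_C$ and sum over $C$. Under weak convergence on a compact set, total signed masses converge and total variations are lower semicontinuous. Thus (4.5) and (4.6) give
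$$\begin{aligned}\lim Q_\nu-\frac{80}M&\le2\sum_C\int\sum_{k\prec l}\sigma_k\sigma_l\det(z_k,z_l)\,d\lambda_C\\&\le2\sum_C\int\sum_{\mathrm{exceptional}}|\det(z_k,z_l)|\,d\lambda_C\le\frac{80}M.\end{aligned}$$
Since $M$ is arbitrary, $\lim Q_\nu\le0$. □

## 5. Concluding remarks.

REMARK 5.1. For $d\ge3$ we have not decided whether constant ASD implies antipodal symmetry for every diffuse distribution. By Proposition 3.2, a counterexample must have $\kappa\tau\ge2/(d+2)$. We do not claim that this threshold is sharp.

REMARK 5.2. The proof of Proposition 4.1 gives no explicit $\varepsilon$. By Example 3.1, $\varepsilon$ can be at most of order $\eta^3$. For the range of ASD itself, Proposition 3.2 attains the cubic order on $S^2$ when $\kappa\tau$ stays below $1/2$ by a fixed margin. We do not know whether a cubic bound holds for all diffuse distributions on $S^2$.

## REFERENCES

ANDRZEJAK, A., ARONOV, B., HAR-PELED, S., SEIDEL, R. and WELZL, E. (1998). Results on $k$-sets and $j$-facets via continuous motion. In *Proc. 14th Annual Symposium on Computational Geometry* 192–199. ACM, New York.

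FEDERER, H. (1969). *Geometric Measure Theory*. Springer, New York.

FEDERER, H. and FLEMING, W. H. (1960). Normal and integral currents. *Ann. of Math.* **72** 458–520.

LIU, R. Y. (1990). On a notion of data depth based on random simplices. *Ann. Statist.* **18** 405–414.

LIU, R. Y. and SINGH, K. (1992). Ordering directional data: Concepts of data depth on circles and spheres. *Ann. Statist.* **20** 1468–1484.

LOVÁSZ, L. (1971). On the number of halving lines. *Ann. Univ. Sci. Budapest. Eötvös Sect. Math.* **14** 107–108.

MUKHOMETOV, R. G. (1977). The reconstruction problem of a two-dimensional Riemannian metric, and integral geometry. *Dokl. Akad. Nauk SSSR* **232** 32–35.

NAGY, S., WENDLER, M. and JENTSCH, C. (2026). Resampling simplicial depth. arXiv:2608.11131.

ROUSSEEUW, P. J. and STRUYF, A. (2004). Characterizing angular symmetry and regression symmetry. *J. Statist. Plann. Inference* **122** 161–173.

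STRELTSOVA, E. and WAGNER, U. (2025). Linear relations between face numbers of levels in arrangements. arXiv:2504.07752.

WAGNER, U. (2003). *On $k$-Sets and Applications*. Ph.D. thesis, ETH Zürich.

WAGNER, U. and WELZL, E. (2001). A continuous analogue of the upper bound theorem. *Discrete Comput. Geom.* **26** 205–219.

WELZL, E. (2001). Entering and leaving $j$-facets. *Discrete Comput. Geom.* **25** 351–364.
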